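\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathfrak X}
\newcommand{\Y}{\mathfrak Y}
\newcommand{\Q}{\mathcal Q}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\com}{\pi_{\rm com}}

\begin{document}
\title{Universal Minimizers in Quadratic-form Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

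\begin{abstract}
We determine which copulas can solve a quadratic-form optimal transport (QOT) problem on the real line for all marginals at once. Unless the problem is trivial, there is at most one such copula. It is comonotone, antimonotone, or a member of a three-parameter family, the skew-diamond copulas, which contains the diamond transport and the V-transport of Wang and Zhang. For each member of this family we find all cost functions that it minimizes for all marginals: up to irrelevant terms, they are fixed linear combinations of the values of a supermodular function at the four corners of a rectangle. No regularity or convexity is assumed, and marginals with three atoms suffice as tests. In particular, the rectangular cost is essentially the only function of $|x-x'|$ and $|y-y'|$ whose optimal copula is free of the marginals. For the comonotone copula, no bounded number of atoms suffices, and recognizing its cost functions is coNP-complete.

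\smallskip
\noindent\textbf{MSC classification 2020}: 49Q22; 62H05; 90C20; 68Q17
\end{abstract}

\section{Introduction}

Let $\Pi(\mu,\nu)$ be the set of couplings of two probability measures $\mu,\nu$ on $\R$. In classic optimal transport (OT), one minimizes $\int f\dd\pi$ over $\pi\in\Pi(\mu,\nu)$. The comonotone coupling is a minimizer for all marginals if and only if $f$ is submodular \cite{Lor,Hof}. This is known as the Monge condition. When it holds, the optimal matching can be described by ranks, that is, by a copula, without knowing the marginals.

The \emph{quadratic-form optimal transport} (QOT) problem of Wang and Zhang \cite{WZ} is
\begin{align*}
\text{to minimize}\quad&\Q_c(\pi):=\iint c(x,y,x',y')\dd\pi(x,y)\dd\pi(x',y')\\
\text{subject to}\quad&\pi\in\Pi(\mu,\nu).
\end{align*}
Theorem 11 of \cite{WZ} exhibits a marginal-free solution of a new kind. For the rectangular cost function $|x-x'||y-y'|$, the optimal copula is always the uniform distribution on the diamond $|u-1/2|+|v-1/2|=1/2$. The following variation of their motivating problem suggests that the diamond is not alone.

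\bigskip
\textbf{Allocation by ranks.}
A planner assigns benefits $Y$ to individuals with wealth $X$. She cares about the discrepancy between two individuals $(X,Y)$ and $(X',Y')$ sampled independently, and also about how progressive the policy is. For some $\gamma\in(-1,1)$, her problem is
\begin{equation}\label{eq:planner}
\text{to minimize}\quad \E\big[(|X-X'|+|Y-Y'|)^2\big]+4\gamma\,\mathrm{Cov}(X,Y).
\end{equation}
The distributions of wealth and benefits change over time. She would therefore like one rule, written in percentiles, that remains optimal whatever they are. For $\gamma=0$ the diamond is such a rule.

\begin{example}\label{ex:intro}
Let $\mu,\nu$ be supported on $\{0,1\}$, with masses $u,v$ at $0$. A coupling is determined by its mass $A$ at $(0,0)$. Up to a constant, the objective in \eqref{eq:planner} is
\[
4(1+\gamma)A(1-u-v+A)+4(1-\gamma)(u-A)(v-A).
\]
It is minimized by the feasible $A$ nearest to $(u+v)/2-(1+\gamma)/4$. Since a copula $C$ prescribes $A=C(u,v)$, this leaves a single candidate for the rule. We will see that the candidate is a copula and is optimal for all marginals.
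\end{example}

We call a copula a \emph{universal minimizer} of $c$ if it solves the QOT problem for all marginals, and we ask:
\begin{center}
\emph{Which copulas are universal minimizers, and of which cost functions?}
\end{center}

To our knowledge, earlier results in this direction for QOT are sufficient conditions or counterexamples for particular costs. Besides the rectangular cost, \cite[Theorem 8]{WZ} treats costs that are submodular, or supermodular, in both $(x,y)$ and $(x',y')$. Theorems 12 and 14 of \cite{WZ}, and their extensions in \cite{WZ2}, prove optimality of the diamond for many costs $h(|x-x'|,|y-y'|)$ when the marginals are symmetric. The notion of universal optimality is taken from Liu, Wang, Wang and Zhuang \cite{LWWZ}, who study it for distorted OT.

\begin{figure}[t]
\centering
\newcommand{\panel}[2]{\begin{tikzpicture}[scale=1.95]
\draw[gray] (0,0) rectangle (1,1);\draw[blue,thick] #1;
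\node[below] at (.5,0) {\small $#2$};\end{tikzpicture}}
\panel{(.5,0)--(1,.5)--(.5,1)--(0,.5)--cycle}{(\frac12,\frac12,\frac14)}\hfill
\panel{(.25,0)--(1,.75)--(.75,1)--(0,.25)--cycle}{(\frac12,\frac12,\frac18)}\hfill
\panel{(.4,0)--(1,.9)--(.8,1)--(0,.6)--cycle}{(\frac34,\frac12,\frac3{10})}\hfill
\panel{(0,1)--(.5,0)--(1,1)}{(1,\frac12,\frac12)}\hfill
\panel{(0,0)--(.4,.4)--(.6,1)--(1,.6)--(.4,.4)}{(\frac14,\frac14,-\frac15)}\hfill
\panel{(0,0)--(.4,.4) (.4,1)--(1,.4)}{(0,0,-\frac25)}
\caption{Supports of six skew-diamond copulas, with their parameters $(a,b,r)$; see Definition \ref{def:skew}. The first is the diamond and the fourth gives the V-transport.}
\label{fig}
\end{figure}

\begin{table}[t]
\centering\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
Universal minimizer&Cost functions&Atoms in test marginals&Location\\\hline
skew-diamond&exactly the corner costs \eqref{eq:corner}&$3$&Theorem \ref{th:cost}\\\hline
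comonotone, QOT convex&exactly those with \eqref{eq:local}&$3$&Proposition \ref{pr:local}\\\hline
comonotone, in general&coNP-complete to recognize&unbounded&Theorem \ref{th:hard}\\\hline
any other copula&only irrelevant ones&$2$&Theorem \ref{th:copula}\\\hline
\end{tabular}
\caption{The classification, up to QOT-irrelevant terms. The antimonotone copula is grouped with the comonotone one, to which it reduces under $y\mapsto-y$.}
\label{tab}
\end{table}

Table \ref{tab} gives our answer. Section \ref{sec:frame} defines the skew-diamond copulas (Figure \ref{fig}) and the corner cost functions, and Section \ref{sec:ex} gives examples. In Section \ref{sec:gen}, we show that a QOT problem is determined by its restrictions to two-point marginals, and we deduce the complete list of universal minimizers. Section \ref{sec:skew} contains the main result, an exact counterpart of the Monge condition for every skew-diamond copula. It implies that the theorems of \cite{WZ,WZ2} for symmetric marginals extend to all marginals only for the rectangular cost, even if the diamond may be replaced by another copula.

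Section \ref{sec:com} treats the two classic copulas, which turn out to be the difficult ones in QOT. We characterize their convex cost functions, and show that the general case encodes copositivity of matrices. Section \ref{sec:concl} lists open questions, and the appendices contain the omitted proofs.

\section{Framework}\label{sec:frame}

Let $\X,\Y$ be subsets of $\R$ with at least two points each, and write $z=(x,y)$. A cost function is any $c:(\X\times\Y)^2\to\R$. Symmetrizing $c$ does not change $\Q_c$, so we always assume $c(z,z')=c(z',z)$. Marginals are finitely supported unless stated otherwise. Following \cite{WZ}, we call $c$ \emph{QOT-irrelevant} if $\Q_c$ is constant on every $\Pi(\mu,\nu)$. We write $c\simeq c'$ if $c-c'$ is QOT-irrelevant.

A \emph{rectangle} is a set $R=[x_0,x_1]\times[y_0,y_1]$ with $x_0<x_1$ in $\X$ and $y_0<y_1$ in $\Y$. Its corners are $z_{ij}=(x_i,y_j)$, and
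\[
\Delta_Rf:=f(z_{00})+f(z_{11})-f(z_{01})-f(z_{10}).
\]
A function $f$ is \emph{supermodular} if $\Delta_Rf\ge0$ for all $R$, \emph{submodular} if $-f$ is supermodular, and \emph{separable} if $f(x,y)=\varphi(x)+\psi(y)$.

For a copula $C$, let $\pi_C\in\Pi(\mu,\nu)$ be the coupling with cdf $C(F_\mu(x),F_\nu(y))$. Every copula lies between the Fr\'echet--Hoeffding bounds
\[
W(u,v)=(u+v-1)_+\quad\text{and}\quad M(u,v)=u\wedge v,
\]
which give the antimonotone coupling and the comonotone coupling $\com$; see \cite{Nel}.

\begin{definition}
A copula $C$ is a \emph{universal minimizer} of $c$ if $\pi_C$ minimizes $\Q_c$ over $\Pi(\mu,\nu)$ for all finitely supported $\mu$ on $\X$ and $\nu$ on $\Y$.
\end{definition}

Finite supports spare us all assumptions on $c$. For continuous costs, the choice of test marginals does not matter.

\begin{fact}\label{fact}
If $\X=\Y=\R$ and $c$ is continuous, the definition is unchanged if we use all compactly supported marginals, or only those with smooth compactly supported densities.
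\end{fact}

For $\theta=(a,b,r)\in\R^3$, define
\[
L_\theta(u,v)=au+bv-r,\qquad C_\theta=W\vee(L_\theta\wedge M),\qquad \Omega_\theta=\{W<L_\theta<M\}\subseteq(0,1)^2,
\]
and the four weights
\begin{equation}\label{eq:lambda}
\lambda_{00}=1-a-b+r,\qquad\lambda_{01}=r-a,\qquad\lambda_{10}=r-b,\qquad\lambda_{11}=r.
\end{equation}
The $2\times2$ probability tables are parameterized by $u,v\in[0,1]$ and $A\in[W(u,v),M(u,v)]$ through
\begin{equation}\label{eq:table}
p_{00}=A,\qquad p_{01}=u-A,\qquad p_{10}=v-A,\qquad p_{11}=1-u-v+A.
\end{equation}
The weights are chosen so that
\begin{equation}\label{eq:lp}
\sum_{i,j}\lambda_{ij}p_{ij}=A-L_\theta(u,v).
\end{equation}

\begin{definition}\label{def:skew}
The \emph{skew-diamond copulas} are the functions $C_\theta$ with $\theta$ in
\[
\Theta=\big\{(a,b,r):\ a,b\in[0,1],\ \ 0\wedge(a+b-1)<r<a\vee b\big\}.
\]
The corresponding coupling $\pi_\theta:=\pi_{C_\theta}$ is a \emph{skew-diamond transport}.
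\end{definition}

\begin{lemma}\label{le:copula}
\begin{enumerate}[(i)]
\item A copula that agrees with $M$ or $W$ at each point is $M$ or $W$.
\item The function $C_\theta$ is a copula other than $M$ and $W$ if and only if $\theta\in\Theta$. In that case, the open set $\Omega_\theta$ is nonempty, and the weights \eqref{eq:lambda} include a positive one and a negative one.
\end{enumerate}
\end{lemma}

Truncation at the Fr\'echet--Hoeffding bounds is a familiar way of constructing copulas (e.g., \cite{SP}), and several members of the family are well known \cite[Chapter 3]{Nel}. Our interest is in their relation to the following costs.

\begin{definition}
For $\theta\in\Theta$ and a supermodular $H:\X\times\Y\to\R$, the \emph{corner cost function} is
\begin{equation}\label{eq:corner}
\begin{aligned}
c_{\theta,H}(x,y,x',y')={}&\lambda_{00}H(x\vee x',y\vee y')+\lambda_{01}H(x\vee x',y\wedge y')\\
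&+\lambda_{10}H(x\wedge x',y\vee y')+\lambda_{11}H(x\wedge x',y\wedge y').
\end{aligned}
\end{equation}
\end{definition}

This expression is linear in $H$, and it is QOT-irrelevant if $H$ is separable.

\section{Examples of universal minimizers}\label{sec:ex}

Theorem \ref{th:cost} will show that $C_\theta$ is a universal minimizer of $c_{\theta,H}$. For $H(x,y)=4xy$, this cost is
\begin{equation}\label{eq:bilinear}
\begin{aligned}
&|x-x'||y-y'|+(1-2a)|x-x'|(y+y')\\
&\qquad+(1-2b)(x+x')|y-y'|+(1-2a-2b+4r)(x+x')(y+y').
\end{aligned}
\end{equation}

\begin{example}[The diamond and inscribed rectangles]\label{ex:rect}
Let $\theta=(1/2,1/2,(1+\gamma)/4)$ with $|\gamma|<1$. Since $(x+x')(y+y')\simeq(x-x')(y-y')$, the cost \eqref{eq:bilinear} is equivalent to
\[
|x-x'||y-y'|+\gamma(x-x')(y-y').
\]
Hence $C_\theta$ solves \eqref{eq:planner}. Its support is a rectangle inscribed in the unit square, which moves from $M$ to $W$ as $\gamma$ goes from $-1$ to $1$. The case $\gamma=0$ is the diamond of \cite[Theorem 11]{WZ}.
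\end{example}

\begin{example}[The V-transport]
Let $\theta=(1,1/2,1/2)$. Then $C_\theta(u,v)=v\wedge(u+v/2-1/2)_+$, which is the cdf of $(U,|2U-1|)$ for a uniform $U$. Thus $\pi_\theta$ is the V-transport of \cite[Definition 1]{WZ}. By \eqref{eq:bilinear}, it minimizes the cost $-|x-x'|(y\wedge y')$ for all marginals. In \cite{WZ}, this shape arises for a different class of costs and a uniform $\mu$.\footnote{When comparing signs, note that the proof of \cite[Theorem 10]{WZ} places large values of $Y$ at central values of $X$. The coupling obtained there is therefore the reflected one, with copula given by $(U,1-|2U-1|)$.}
\end{example}

\begin{example}[Ordinal sums]
Let $\theta=(0,0,-p)$ with $p\in(0,1)$. Then $C_\theta$ is comonotone on $[0,p]^2$ and antimonotone on $[p,1]^2$. This structure is universally optimal in distorted OT with certain inverse-S-shaped distortions \cite[Theorem 4]{LWWZ}. It therefore belongs to the same family as the diamond.
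\end{example}

\section{General properties}\label{sec:gen}

For a cost function $c$ and a rectangle $R$, define
\[
g_R(z):=\Delta_R\,c(\cdot,z),\qquad w(R):=\Delta_R\,g_R.
\]
The signed measure $\delta_R=\delta_{z_{00}}+\delta_{z_{11}}-\delta_{z_{01}}-\delta_{z_{10}}$ has zero marginals, and
\begin{equation}\label{eq:var}
\Q_c(\pi+t\delta_R)=\Q_c(\pi)+2t\int g_R\dd\pi+t^2w(R).
\end{equation}
In particular,
\begin{equation}\label{eq:foc}
\int g_R\dd\pi=0\quad\text{if $\pi$ is a minimizer with positive mass at all four corners of $R$.}
\end{equation}

Our first result says that two-point marginals determine the whole QOT problem. It also gives a converse to Fact 1 of \cite{WZ}.

\begin{proposition}\label{pr:null}
The following are equivalent:
\begin{enumerate}[(i)]
\item $c$ is QOT-irrelevant;
\item for every rectangle $R$, the function $g_R$ vanishes at the corners of $R$;
\item $c(x,y,x',y')=k(x,x')+l(y,y')+d(x,y')+d(x',y)$ for some functions $k,l,d$.
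\end{enumerate}
\end{proposition}

\begin{proof}
The implication (iii)$\Rightarrow$(i) follows from independence. Under (i), the identity in \eqref{eq:foc} holds for every $\pi$ whose support is the set of corners of $R$, and this gives (ii).

Assume (ii). Let $d(z)=c(z,z)/2$. After subtracting $d(x,y')+d(x',y)$, which preserves (ii), we have $c(z,z)=0$. For a rectangle $R$, let $e_{\rm l},e_{\rm r},e_{\rm b},e_{\rm t}$ be the values of $c$ at the pairs of endpoints of its left, right, bottom and top sides. The four equations $g_R(z_{ij})=0$ read
\[
c(z_{00},z_{11})=e_{\rm l}+e_{\rm b}=e_{\rm r}+e_{\rm t},\qquad
c(z_{01},z_{10})=e_{\rm l}+e_{\rm t}=e_{\rm r}+e_{\rm b}.
\]
They force $e_{\rm l}=e_{\rm r}$ and $e_{\rm b}=e_{\rm t}$. Hence $l(y,y'):=c(x,y,x,y')$ does not depend on $x$, and $k(x,x'):=c(x,y,x',y)$ does not depend on $y$. The same equations give $c=k+l$ when $x\ne x'$ and $y\ne y'$. In the other cases this holds because $k(x,x)=l(y,y)=0$.
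\end{proof}

We next test a copula one value at a time, as is done for distorted OT in \cite{LWWZ}.

\begin{lemma}\label{le:two}
Suppose that $\pi_C$ minimizes $\Q_c$ whenever both marginals have two atoms. Let $R$ be a rectangle such that $g_R$ is nonzero at some corner of $R$. Then no other copula has this property, and one of the following holds:
\begin{enumerate}[(i)]
\item $C=M$, and $g_R(z_{ij})\le0$ for all $i,j$;
\item $C=W$, and $g_R(z_{ij})\ge0$ for all $i,j$;
\item $C=C_\theta$ for some $\theta\in\Theta$, $w(R)>0$, and $g_R(z_{ij})=w(R)\lambda_{ij}$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $(u,v)\in(0,1)^2$. Place the table \eqref{eq:table} on the corners of $R$, and let $q(A)$ be its transport cost. By assumption, $C(u,v)$ minimizes $q$ on $[W(u,v),M(u,v)]$. With $w=w(R)$, \eqref{eq:var} gives
\begin{equation}\label{eq:qprime}
\tfrac12q'(A)=\sum_{i,j}g_R(z_{ij})p_{ij}=wA-\ell(u,v)
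\end{equation}
for an affine function $\ell$. By the choice of $R$, we have $w\ne0$ or $\ell\not\equiv0$.

Suppose that $w>0$. The minimizer of $q$ is then unique, and $C=C_\theta$ with $L_\theta=\ell/w$. If $C\notin\{M,W\}$, then $\theta\in\Theta$ by Lemma \ref{le:copula}. Comparing \eqref{eq:qprime} with \eqref{eq:lp} for all positive tables gives $g_R(z_{ij})=w\lambda_{ij}$.

Suppose that $w\le0$. If $w<0$ or $\ell(u,v)\ne0$, only endpoints can minimize $q$. This applies to a dense set of $(u,v)$, so $C\in\{M,W\}$ by continuity and Lemma \ref{le:copula}(i). Moreover,
\[
q(M)-q(W)=(M-W)\big(w(M+W)-2\ell\big).
\]
The last factor is not identically zero, because $M+W$ is not affine. Hence $M$ and $W$ cannot both be optimal for all $(u,v)$.

Finally, if $C=M$, then \eqref{eq:qprime} is nonpositive at $A=M(u,v)$. As $(u,v)$ tends to the four vertices of the unit square, the table tends to the four point masses. This gives the signs in (i), and (ii) is analogous.
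\end{proof}

The parameter $\theta$ in (iii) does not depend on $R$, since $L_\theta$ is the affine function that agrees with $C$ on the nonempty open set $\{W<C<M\}=\Omega_\theta$.

\begin{theorem}\label{th:copula}
A cost function that is not QOT-irrelevant has at most one universal minimizer. The copulas that occur as universal minimizers of such cost functions are exactly $M$, $W$, and the skew-diamond copulas.
\end{theorem}

\begin{proof}
By Proposition \ref{pr:null}, there is a rectangle to which Lemma \ref{le:two} applies. This proves uniqueness and excludes all other copulas. The copulas $M$ and $W$ are universal minimizers of $-(xy+x'y')$ and $xy+x'y'$, respectively. By Theorem \ref{th:cost} below, $C_\theta$ is a universal minimizer of \eqref{eq:bilinear}, and this cost is not QOT-irrelevant.
\end{proof}

The independence copula and the X-shaped copulas $tM+(1-t)W$, $t\in(0,1)$, lie strictly between $W$ and $M$ on $(0,1)^2$ and are not affine there. They are therefore never universal minimizers of a nontrivial problem, although they solve QOT problems for particular marginals \cite[Proposition 6 and Appendix B]{WZ}.

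\section{The skew-diamond transports}\label{sec:skew}

\subsection{The corner cost functions}

\begin{theorem}\label{th:cost}
For $\theta\in\Theta$ and any cost function $c$, the following are equivalent:
\begin{enumerate}[(i)]
\item $C_\theta$ is a universal minimizer of $c$;
\item $\pi_\theta$ minimizes $\Q_c$ whenever one marginal has two atoms and the other has at most three;
\item $c\simeq c_{\theta,H}$ for some supermodular function $H$.
\end{enumerate}
In this case, $\Delta_RH=w(R)$ for every $R$, so $H$ is unique up to a separable function.
\end{theorem}

The main step is to show that $w$, which is quadratic in $\delta_R$, behaves like a measure.

\begin{lemma}\label{le:add}
Assume (ii) of Theorem \ref{th:cost}. Then, for every rectangle $R$,
\begin{equation}\label{eq:gw}
w(R)\ge0\quad\text{and}\quad g_R(z_{ij})=w(R)\lambda_{ij}\quad\text{for all }i,j.
\end{equation}
If a vertical or horizontal line cuts $R$ into rectangles $R_1,R_2$, then $w(R)=w(R_1)+w(R_2)$.
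\end{lemma}

\begin{proof}
If $g_R$ vanishes at the corners of $R$, then $w(R)=0$ and \eqref{eq:gw} holds. Otherwise, \eqref{eq:gw} follows from Lemma \ref{le:two}.

Exchanging the coordinates exchanges $a$ and $b$, so it suffices to treat a vertical cut. Let $x_0<x_1<x_2$, and write $R_k=[x_{k-1},x_k]\times[y_0,y_1]$, $g_k=g_{R_k}$ and $w_k=w(R_k)$ for $k=1,2$. Since $\Delta_R=\Delta_{R_1}+\Delta_{R_2}$ and $c$ is symmetric, we have $g_R=g_1+g_2$ and
\[
\kappa:=w(R)-w_1-w_2=2\Delta_{R_2}g_1.
\]
Applying \eqref{eq:gw} to $R_1$, $R_2$ and $R$ determines $g_1$ and $g_2$ at all six points:
\begin{equation}\label{eq:six}
\begin{array}{c|ccc}
&(x_0,y_j)&(x_1,y_j)&(x_2,y_j)\\\hline
g_1&w_1\lambda_{0j}&w_1\lambda_{1j}&(w_1+\kappa)\lambda_{1j}\\
g_2&(w_2+\kappa)\lambda_{0j}&w_2\lambda_{0j}&w_2\lambda_{1j}
\end{array}
\end{equation}
The first row gives $\Delta_{R_2}g_1=\kappa(\lambda_{11}-\lambda_{10})=\kappa b$, and hence $\kappa=2b\kappa$.

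Suppose that $\kappa\ne0$, so that $b=1/2$. As $\Omega_\theta$ is open and nonempty, we can choose $(u,v)\in\Omega_\theta$ with $L_\theta(1,v)\ne v$. The table \eqref{eq:table} with $A=C_\theta(u,v)=L_\theta(u,v)$ has positive entries. Let $\nu=v\delta_{y_0}+(1-v)\delta_{y_1}$. We test two choices of $\mu$, each with a small atom of mass $\varepsilon>0$.

First, let $\mu=u\delta_{x_0}+(1-u-\varepsilon)\delta_{x_1}+\varepsilon\delta_{x_2}$. The masses of $\pi_\theta$ at the corners of $R_1$ are within $\varepsilon$ of the above table, so they are positive. By \eqref{eq:foc}, \eqref{eq:six} and \eqref{eq:lp},
\[
0=\int g_1\dd\pi_\theta=w_1\big(C_\theta(u,v)-L_\theta(u,v)\big)+\kappa\sum_j\lambda_{1j}\,\pi_\theta(\{(x_2,y_j)\}).
\]
The first term on the right is zero, so the sum is zero. The mass at $(x_2,y_0)$ is $v-C_\theta(1-\varepsilon,v)$. For small $\varepsilon$, it equals $0$ if $L_\theta(1,v)>v$, and $\varepsilon$ if $L_\theta(1,v)<v$. Thus the small atom is not split, and $\lambda_{11}=0$ or $\lambda_{10}=0$. That is, $r\in\{0,1/2\}$.

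Second, let $\mu=\varepsilon\delta_{x_0}+(u-\varepsilon)\delta_{x_1}+(1-u)\delta_{x_2}$. The same argument with $R_2$ gives
\[
\sum_j\lambda_{0j}\,\pi_\theta(\{(x_0,y_j)\})=0.
\]
The mass at $(x_0,y_0)$ is $C_\theta(\varepsilon,v)$, and $L_\theta(0,v)=v/2-r$. If $r=0$, this mass is $\varepsilon$ for small $\varepsilon$, so $0=\lambda_{00}=1/2-a$. If $r=1/2$, it is $0$, so $0=\lambda_{01}=1/2-a$. Therefore $a=b=1/2$ and $r\in\{0,1/2\}$, which contradicts $\theta\in\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cost}]
The implication (i)$\Rightarrow$(ii) is trivial.

Assume (ii), and fix $(x_*,y_*)\in\X\times\Y$. Let $H(x,y)$ be $\mathrm{sgn}(x-x_*)\,\mathrm{sgn}(y-y_*)$ times the value of $w$ on the rectangle spanned by $(x_*,y_*)$ and $(x,y)$, with $H(x,y)=0$ if $x=x_*$ or $y=y_*$. Lemma \ref{le:add} gives $\Delta_RH=w(R)\ge0$ for every $R$. As $(x,y)$ ranges over the corners of $R$, one of the four terms of $c_{\theta,H}((x,y),z_{ij})$ equals $\lambda_{ij}H(x,y)$, and each of the others is free of $x$ or of $y$. Hence
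\begin{equation}\label{eq:gcorner}
\Delta_R\,c_{\theta,H}(\cdot,z_{ij})=\lambda_{ij}\Delta_RH.
\end{equation}
By \eqref{eq:gw}, this equals $g_R(z_{ij})$. Proposition \ref{pr:null}, applied to $c-c_{\theta,H}$, gives (iii). Conversely, for any $H$ as in (iii), Proposition \ref{pr:null}, \eqref{eq:gcorner} and $\lambda_{00}+\lambda_{11}-\lambda_{01}-\lambda_{10}=1$ give $w(R)=\Delta_RH$.

For (iii)$\Rightarrow$(i), we minimize the cdf pointwise, as in the proof of \cite[Theorem 11]{WZ}. Let $H_{s,t}(x,y)=\one_{\{x>s,\,y>t\}}$ and $c_{s,t}=c_{\theta,H_{s,t}}$. For $\pi\in\Pi(\mu,\nu)$, form the table \eqref{eq:table} with $u=F_\mu(s)$, $v=F_\nu(t)$ and $A=F_\pi(s,t)$. By independence,
\[
\Q_{c_{s,t}}(\pi)=\lambda_{00}(1-u^2-v^2+p_{00}^2)+\lambda_{01}\big((1-v)^2-p_{01}^2\big)+\lambda_{10}\big((1-u)^2-p_{10}^2\big)+\lambda_{11}p_{11}^2.
\]
By \eqref{eq:lp}, the derivative in $A$ is $2(A-L_\theta(u,v))$. So the transport cost is $(A-L_\theta(u,v))^2$ plus a function of $(u,v)$. Since $C_\theta(u,v)$ is the projection of $L_\theta(u,v)$ onto $[W(u,v),M(u,v)]$,
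\begin{equation}\label{eq:gap}
\Q_{c_{s,t}}(\pi)-\Q_{c_{s,t}}(\pi_\theta)\ge\big(F_\pi(s,t)-F_{\pi_\theta}(s,t)\big)^2.
\end{equation}
Let $x_0<\dots<x_m$ and $y_0<\dots<y_n$ be the atoms of $\mu$ and $\nu$, and let $R_{kl}=[x_k,x_{k+1}]\times[y_l,y_{l+1}]$. On this grid, $H$ differs from $\sum_{k,l}(\Delta_{R_{kl}}H)H_{x_k,y_l}$ by a separable function. The coefficients are nonnegative, so (i) follows from \eqref{eq:gap}.
\end{proof}

\begin{remark}\label{re:poly}
By the proof, $C_\theta$ is a universal minimizer if and only if the conclusions of Lemma \ref{le:add} hold. On a finite grid, one can therefore decide in polynomial time whether $c$ has a skew-diamond universal minimizer, reading $\theta$ from any rectangle with $w(R)>0$. If $a\ne1/2$ and $b\ne1/2$, the proof uses only two-point marginals. For the diamond, a third atom is needed. Indeed, it minimizes the cost $(x-x')^2(y-y')^2$ for all two-point marginals, but not universally, by Corollary \ref{co:dist} below.
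\end{remark}

Optimality extends to unbounded marginals, with a quantitative form of uniqueness. The next result covers \eqref{eq:bilinear} whenever $\mu$ and $\nu$ have finite second moments.

\begin{proposition}\label{pr:general}
Let $\theta\in\Theta$, let $H:\R^2\to\R$ be continuous and supermodular, and let $m_H$ be the measure with $m_H(R)=\Delta_RH$. Let $\mu,\nu$ be Borel probability measures on $\R$ such that $|H(x,y)|\le\varphi(x)+\psi(y)$ for some nonnegative real-valued $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$. Then
\[
\Q_{c_{\theta,H}}(\pi)-\Q_{c_{\theta,H}}(\pi_\theta)\ge\int(F_\pi-F_{\pi_\theta})^2\dd m_H,\qquad\pi\in\Pi(\mu,\nu).
\]
If $\Delta_RH>0$ for all $R$, then $\pi_\theta$ is the unique minimizer.
\end{proposition}

\subsection{Gromov--Wasserstein-type cost functions}

\begin{corollary}\label{co:dist}
Let $\X,\Y$ be intervals and $c(x,y,x',y')=h(|x-x'|,|y-y'|)$, where $h$ is arbitrary. Then $c$ has a universal minimizer if and only if, on the range of the two distances,
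\[
h(s,t)=\alpha st+h_1(s)+h_2(t)
\]
for some $\alpha\ge0$ and some functions $h_1,h_2$. For any other $h$, each copula fails to be optimal for some marginals with at most three atoms each.
\end{corollary}

\begin{proof}
Sufficiency follows from Example \ref{ex:rect}. Conversely, let $C$ be optimal for all marginals with at most three atoms, and put $h_0(s,t)=h(s,t)-h(s,0)-h(0,t)+h(0,0)$. We may assume $h_0\not\equiv0$. For a rectangle with side lengths $s,t$, we have $g_R(z_{ij})=(-1)^{i+j}h_0(s,t)$. These values have both signs for some $R$, so $C$ is a skew-diamond copula by Lemma \ref{le:two}. By Lemma \ref{le:add}, $w(R)=4h_0(s,t)$ is nonnegative and additive in each of $s$ and $t$. It is then monotone, and hence linear, in each of them. Thus $h_0(s,t)=\alpha st$ with $\alpha\ge0$.
\end{proof}

\begin{example}
On $\R$, the $(p,q)$-Gromov--Wasserstein cost has $h(s,t)=|s^q-t^q|^p$, where $p,q\ge1$. Since $h_0(s,s)=-2s^{pq}<0$, it has no universal minimizer. The failure of the monotone couplings for $p=2$ is known from \cite{BHS}. A universal maximizer requires $h_0(s,t)=-\alpha st$. Setting $s=t$ gives $\alpha=2$ and $pq=2$, so $|s^q-t^q|^p=(s-t)^2$. Comparing the orders of vanishing at $s=t$ gives $p=2$. Hence a universal maximizer exists only for $(p,q)=(2,1)$, the case solved in \cite{WZ}.
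\end{example}

\subsection{Convexity and smoothness}

\begin{corollary}\label{co:smooth}
Suppose that $c$ is not QOT-irrelevant and has a skew-diamond universal minimizer. Then:
\begin{enumerate}[(i)]
\item $\Q_c$ is convex on every $\Pi(\mu,\nu)$;
\item $-c$ has no universal minimizer;
\item if $\X=\Y=\R$, then $c$ is not continuously differentiable.
\end{enumerate}
\end{corollary}

\begin{proof}
The proof of Theorem \ref{th:cost} writes $\Q_c$ on $\Pi(\mu,\nu)$ as a constant plus a nonnegative combination of squares of affine functions. This gives (i).

By Proposition \ref{pr:null} and \eqref{eq:gw}, some $R$ has $w(R)>0$. By Lemma \ref{le:copula}, $g_R$ takes both signs at the corners of $R$. For the cost $-c$, this excludes all three cases of Lemma \ref{le:two}, which gives (ii).

If $c$ is $C^1$, then so is $k(x,x')=\sum_{j,j'}(-1)^{j+j'}c(x,y_j,x',y_{j'})$. Uniformly in $x\in[x_0,x_1]$,
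\[
w([x,x+\varepsilon]\times[y_0,y_1])=\int_x^{x+\varepsilon}\big(\partial_1k(\xi,x+\varepsilon)-\partial_1k(\xi,x)\big)\dd\xi=o(\varepsilon).
\]
Cutting $R$ into thin strips and using Lemma \ref{le:add} gives $w(R)=0$, a contradiction.
\end{proof}

Thus a nontrivial $C^1$ cost can have only $M$ or $W$ as its universal minimizer. The kinks in \eqref{eq:bilinear} are unavoidable.

\section{The comonotone and antimonotone couplings}\label{sec:com}

It remains to treat $M$ and $W$. Replacing $y$ by $-y$ exchanges them, so we consider only $M$. We order $\R^2$ coordinatewise. A finitely supported coupling is comonotone if and only if its support is a chain.

\subsection{Cost functions with convex QOT}

In our notation, the sufficient condition of \cite[Theorem 8]{WZ} is that $g_R(z)\le0$ for all $R$ and all $z$. Only some of these inequalities are necessary, namely
\begin{equation}\label{eq:local}
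g_R(z)\le0\quad\text{for every $R$ and every $z$ with $z\le z_{00}$, $z\in R$, or $z\ge z_{11}$.}
\end{equation}

\begin{proposition}\label{pr:local}
If $\com$ is a minimizer for all marginals with at most three atoms, then \eqref{eq:local} holds. Conversely, if \eqref{eq:local} holds and $\Q_c$ is convex on every $\Pi(\mu,\nu)$, then $M$ is a universal minimizer.
\end{proposition}

The proof uses the usual reduction of a convex QOT problem to its linearization; see \cite{Jeo,WZ,WZ2}.

\begin{example}\label{ex:gadget}
Let $D=\{x\le0,\,y\ge1\}$ and $D^*=\{x\ge1,\,y\le0\}$. Let $c(z,z')=f(z)f(z')$, where $f=\one_D-\one_{D^*}$, so that $\Q_c(\pi)=(\pi(D)-\pi(D^*))^2$. The condition of \cite[Theorem 8]{WZ} fails, because $g_R=(\Delta_Rf)f$ takes both signs. However, for any $\pi$ with the same marginals as $\com$,
\[
\com(D)=\big(\pi(D)-\pi(\{x>0,\,y<1\})\big)_+\le(\pi(D)-\pi(D^*))_+,
\]
and likewise $\com(D^*)\le(\pi(D^*)-\pi(D))_+$. Hence $M$ is a universal minimizer.
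\end{example}

\subsection{General cost functions}

Without convexity, there is no test with a bounded number of atoms. A symmetric matrix $K$ is \emph{copositive} if $\xi^\top K\xi\ge0$ for all vectors $\xi\ge0$.

\begin{theorem}\label{th:hard}
\begin{enumerate}[(i)]
\item For each symmetric $n\times n$ matrix $K$ with $n\ge2$, the bounded $C^\infty$ cost function $c_K$ on $\R^4$ defined by \eqref{eq:cK} has a universal minimizer if and only if $K$ is copositive. In that case, the universal minimizer is $M$.
\item For each $k\ge1$, there is a bounded $C^\infty$ cost function for which $\com$ is a minimizer whenever one marginal is supported on at most $k$ points, but not when both marginals are uniform on $\{1,\dots,2k+2\}$.
\item Given a table of rational costs on a finite grid, deciding whether $M$ is a universal minimizer is coNP-complete.
\end{enumerate}
\end{theorem}

The construction uses $n$ variants of Example \ref{ex:gadget} to penalize the difference between a vector $\sigma$ of masses above the diagonal and a vector $\tau$ of masses below it. The term $\sigma^\top K\tau$, which vanishes on comonotone couplings, then acts like the quadratic form of $K$.

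\begin{proof}
Write $(x,y)^*=(y,x)$, $f^*(z)=f(z^*)$ and $\pi(f)=\int f\dd\pi$. For $i=1,\dots,n$, let $\zeta_i=(i,n+i)$, and let $B_i$ be the open square of side $1/2$ centered at $\zeta_i$. Choose a smooth $\chi_i:\R^2\to[0,1]$ that vanishes outside $B_i$ and has $\chi_i(\zeta_i)=1$. Choose a smooth probability density $\rho_i$ supported in $[i+\frac14,i+\frac12]\times[n+i-\frac12,n+i-\frac14]$. Define
\[
D_{s,t}=\{x\le s,\ y>t\},\qquad D'_{s,t}=\{x>s,\ y\le t\},\qquad f_i=\iint\one_{D_{s,t}}\,\rho_i(s,t)\dd s\dd t.
\]
The function $f_i$ is smooth, and it equals $\one_{\{x\le i,\,y\ge n+i\}}$ on $\mathbb Z^2$. For $(s,t)$ in the support of $\rho_i$,
\begin{equation}\label{eq:boxes}
B_i\subseteq D_{s,t}\quad\text{and}\quad B_1^*\cup\dots\cup B_n^*\subseteq D'_{s,t}.
\end{equation}
Let $N=1+\sum_{i,j}|K_{ij}|$, and let $c_K$ be the symmetric cost function with
\begin{equation}\label{eq:cK}
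\Q_{c_K}(\pi)=N\sum_{i=1}^n\big(\pi(f_i)^2+\pi(f_i^*)^2\big)+\sigma^\top(K-2NI)\tau,
\qquad\sigma_i=\pi(\chi_i),\quad\tau_i=\pi(\chi_i^*).
\end{equation}

\emph{Step 1: a lower bound.} Fix $\pi$, and let $\com$ have the same marginals. Put $S=\sum_i\sigma_i$ and $T=\sum_i\tau_i$. By \eqref{eq:boxes}, $\com$ cannot charge both $B_i$ and $B_j^*$, so the last term of \eqref{eq:cK} vanishes for $\com$.

The marginals determine $\pi(D_{s,t})-\pi(D'_{s,t})$, and $\com$ charges at most one of these two sets. Hence $\com(f_i)=\alpha-\beta$, where
\[
\alpha=\pi(f_i),\qquad\beta=\iint\big(\pi(D_{s,t})\wedge\pi(D'_{s,t})\big)\rho_i(s,t)\dd s\dd t\le\alpha.
\]
By \eqref{eq:boxes}, $\alpha\ge\sigma_i$ and $\beta\ge\sigma_i\wedge T$. The function $\alpha^2-(\alpha-\beta)_+^2$ is increasing in both variables on $[0,\infty)^2$. Therefore
\[
\pi(f_i)^2-\com(f_i)^2\ge\sigma_i^2-(\sigma_i-T)_+^2.
\]
Adding these inequalities and their mirror images gives $\Q_{c_K}(\pi)-\Q_{c_K}(\com)\ge\Psi$, where
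\begin{equation}\label{eq:Psi}
\Psi:=N\|\sigma-\tau\|^2-N\sum_i(\sigma_i-T)_+^2-N\sum_i(\tau_i-S)_+^2+\sigma^\top K\tau.
\end{equation}
Equality holds if $\pi$ is supported on the $2n$ points $\zeta_i,\zeta_i^*$, since then $\pi(D_{s,t})=\sigma_i$ and $\pi(D'_{s,t})=T$ on the support of $\rho_i$. In particular, for $\xi\ge0$ with $\sum_i\xi_i=1/2$,
\begin{equation}\label{eq:witness}
\Q_{c_K}(\pi)-\Q_{c_K}(\com)=\xi^\top K\xi\qquad\text{when}\quad\pi=\sum_i\xi_i(\delta_{\zeta_i}+\delta_{\zeta_i^*}).
\end{equation}

\emph{Step 2: the sign of $\Psi$.} Let $J=\{i:\sigma_i+\tau_i>0\}$. We claim that $\Psi\ge0$ if the principal submatrix $(K_{ij})_{i,j\in J}$ is copositive. By symmetry we may assume $S\ge T$, so that the second sum in \eqref{eq:Psi} vanishes. Write $\sigma=\hat\sigma+e$ with $\hat\sigma_i=\sigma_i\wedge T$. Since $\hat\sigma_i=T$ whenever $e_i>0$,
\[
\Psi=N\|\hat\sigma-\tau\|^2+\hat\sigma^\top K\tau+\sum_ie_i\Big(K_{ii}\tau_i+\sum_{j\ne i}(2N+K_{ij})\tau_j\Big).
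\]
The last sum is nonnegative, because $K_{ii}\ge0$ for $i\in J$ and $|K_{ij}|\le N$. Also, $\hat\sigma+\tau$ is nonnegative and supported on $J$, so
\[
4\hat\sigma^\top K\tau=(\hat\sigma+\tau)^\top K(\hat\sigma+\tau)-(\hat\sigma-\tau)^\top K(\hat\sigma-\tau)\ge-N\|\hat\sigma-\tau\|^2.
\]
This proves the claim.

\emph{Step 3: proof of (i).} By Step 2 and \eqref{eq:witness}, $M$ is a universal minimizer if and only if $K$ is copositive. For the table \eqref{eq:table} placed on the corners of $[1,2]\times[n,n+1]$, the transport cost is $N(u-A)^2$. Its only feasible minimizer is $A=M(u,v)$, so no other copula is a universal minimizer.

\emph{Step 4: proof of (ii).} Take $n=k+1$ and $K=kI-\one\one^\top$. By the Cauchy--Schwarz inequality, all principal submatrices of order at most $k$ are copositive. The $2n$ squares $B_i,B_i^*$ have disjoint projections on each axis. Hence $|J|\le k$ if one marginal is supported on at most $k$ points, and Step 2 applies. On the other hand, $\one^\top K\one=-n<0$, and $\xi=\one/(2n)$ in \eqref{eq:witness} gives uniform marginals on $\{1,\dots,2n\}$.

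\emph{Step 5: proof of (iii).} Deciding copositivity of a symmetric integer matrix is coNP-complete \cite{MK}. The restriction of $c_K$ to $\X=\Y=\{1,\dots,2n\}$ is a rational table computable in polynomial time, and the couplings in \eqref{eq:witness} are supported on this grid. This proves hardness.

For membership, note that $M$ fails to be a universal minimizer exactly when, for some chain $\Gamma$ in the grid, $\Q_c(\pi)-\Q_c(\pi')$ is negative somewhere on the polytope of pairs $(\pi,\pi')$ of probability tables with equal marginals and $\pi'(\Gamma)=1$. A rational quadratic function attains its minimum over a nonempty rational polytope at a rational point of polynomial bit size \cite{Vav}. Such a point is a certificate of failure.
\end{proof}

\section{Conclusion}\label{sec:concl}

Passing from classic OT to QOT adds exactly one three-parameter family to the list of marginal-free solutions. Each new member has an explicit cone of cost functions, parameterized by supermodular functions just as in the Monge condition. The two classic copulas, in contrast, lose their simple description: unless $\mathrm P=\mathrm{NP}$, their cost functions cannot be recognized in polynomial time. We leave three questions open.

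\begin{enumerate}[(i)]
\item Which copulas are universal minimizers in QOT with three or more marginals? Two-point marginals then leave several degrees of freedom, and Lemma \ref{le:two} does not apply.
\item What happens for objectives that are linear in $\pi^{\otimes k}$ with $k\ge3$? The list grows already for $k=3$, since the independence copula minimizes $F_\pi(0,0)^2-2F_\pi(0,0)F_\mu(0)F_\nu(0)$ for all marginals.
\item Which copulas can be optimal for all symmetric marginals? By \cite{WZ,WZ2} and Corollary \ref{co:dist}, the class of cost functions is strictly larger in that setting.
\end{enumerate}

\appendix
\begin{center}\LARGE\bf Appendices\end{center}

\section{Omitted proofs of results from Section \ref{sec:frame}}

\begin{proof}[Proof of Fact \ref{fact}]
By Sklar's theorem, every coupling equals $\pi_{C'}$ for some copula $C'$. So $C$ is optimal for $(\mu,\nu)$ exactly when $\Q_c(\pi_C)\le\Q_c(\pi_{C'})$ for all $C'$. The coupling $\pi_{C'}$ is the image of $C'$ under the two quantile functions. If the marginals converge weakly within a fixed compact set, their quantile functions converge almost everywhere, and these inequalities pass to the limit by bounded convergence. Every compactly supported distribution is such a limit of finitely supported distributions, and also of distributions with smooth densities.
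\end{proof}

\begin{proof}[Proof of Lemma \ref{le:copula}]
(i) The sets $\{C=M\}$ and $\{C=W\}$ are disjoint and relatively closed in the connected set $(0,1)^2$. If they cover it, one of them is all of it.

(ii) First let $a,b\in[0,1]$. Then $\lambda_{00}$ and $\lambda_{11}$ are both at least as large as $\lambda_{01}$ and $\lambda_{10}$. Thus
\[
\max_{i,j}\lambda_{ij}=r-\big(0\wedge(a+b-1)\big),\qquad\min_{i,j}\lambda_{ij}=r-(a\vee b).
\]
By \eqref{eq:lp}, $\Omega_\theta$ is nonempty exactly when $\sum\lambda_{ij}p_{ij}=0$ for some table with positive entries. The weights are not all zero, so this happens exactly when they have both signs, that is, when $\theta\in\Theta$.

Suppose that $C_\theta$ is a copula other than $M$ and $W$. By (i), $\Omega_\theta$ is nonempty. Copulas are increasing and $1$-Lipschitz in each variable, so $a,b\in[0,1]$, and hence $\theta\in\Theta$.

Conversely, let $\theta\in\Theta$. Since $\Omega_\theta$ is nonempty, $C_\theta$ differs from $M$ and $W$. It has the boundary values of a copula, because $M=W$ on the boundary of the square. It remains to prove supermodularity, for which we use
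\[
C_\theta=\max\{0,\ L_\theta,\ u+v-1\}+\min\{u,\ L_\theta,\ v\}-L_\theta.
\]
A maximum $f$ of finitely many affine functions whose gradients form a chain is supermodular. Indeed, let $\ell$ and $\ell'$ attain the maximum at $z_{01}$ and $z_{10}$, respectively. If $\nabla\ell\le\nabla\ell'$, then
\[
\ell(z_{01})+\ell'(z_{10})\le\ell(z_{00})+\ell'(z_{11})\le f(z_{00})+f(z_{11}),
\]
and the other case is symmetric. This applies to the first term, as $(0,0)\le(a,b)\le(1,1)$. The second term is $-G(-u,v)$, where $G(u,v)=\max\{u,\ au-bv+r,\ -v\}$. Since $(0,-1)\le(a,-b)\le(1,0)$, the function $G$ is supermodular, and so is the second term. The third term is affine.
\end{proof}

\section{Omitted proofs of results from Section \ref{sec:skew}}

\begin{proof}[Proof of Proposition \ref{pr:general}]
Let $H_0(x,y)=H(x,y)-H(x,0)-H(0,y)+H(0,0)$. Replacing $H$ by $H_0$ changes the transport cost by a finite constant. We have
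\[
H_0(x,y)=\int\big(\one_{\{x>s\}}-\one_{\{0>s\}}\big)\big(\one_{\{y>t\}}-\one_{\{0>t\}}\big)\dd m_H(s,t).
\]
For fixed $(x,y)$, the integrand does not change sign. Its absolute value therefore integrates to $|H_0(x,y)|$, which is at most $2\varphi(x)+2\psi(y)$ plus a constant. Both $\varphi(x\wedge x')$ and $\varphi(x\vee x')$ are at most $\varphi(x)+\varphi(x')$, and similarly for $\psi$. So Fubini's theorem applies to each term of \eqref{eq:corner}. For fixed $(s,t)$, the integrand differs from $H_{s,t}$ by a bounded separable function. The derivation of \eqref{eq:gap} is valid for arbitrary marginals, and integrating it against $m_H$ gives the stated inequality.

If $\Delta_RH>0$ for all $R$, then $m_H$ has full support. A minimizer $\pi$ then satisfies $F_\pi=F_{\pi_\theta}$ on a dense set, and hence everywhere by right-continuity.
\end{proof}

\section{Omitted proofs of results from Section \ref{sec:com}}

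\begin{proof}[Proof of Proposition \ref{pr:local}]
Let $R$ and $z$ be as in \eqref{eq:local}. For $\varepsilon\in(0,1/2)$, the measure $\pi=(1-2\varepsilon)\delta_z+\varepsilon\delta_{z_{00}}+\varepsilon\delta_{z_{11}}$ is supported on a chain, so it is a minimizer. Since $\pi-t\delta_R$ is a coupling of the same marginals for $t\in[0,\varepsilon]$, \eqref{eq:var} gives $\int g_R\dd\pi\le0$. Letting $\varepsilon\to0$ gives $g_R(z)\le0$.

For the converse, let $\pi\in\Pi(\mu,\nu)$. By convexity,
\[
\Q_c(\pi)-\Q_c(\com)\ge2\iint c(z,z')\dd(\pi-\com)(z)\dd\com(z').
\]
Fix an atom $z'=(x',y')$ of $\com$, and define
\[
f(x,y)=c((x,y),z')-c((x,y'),z')-c((x',y),z')+c(z',z').
\]
This differs from $c(\cdot,z')$ by a separable function, so it suffices to show $\int f\dd\pi\ge\int f\dd\com$. Note that $f$ vanishes on the lines $x=x'$ and $y=y'$.

Let $\tilde f$ equal $f$ at the points comparable with $z'$, and $0$ elsewhere. If $z$ is not comparable with $z'$, and $R$ is the rectangle they span, then $f(z)=-g_R(z')\ge0$. Hence $\tilde f\le f$, with equality on the support of $\com$. The two lines divide the plane into four closed quadrants. On two of them $\tilde f$ vanishes. For a rectangle $R$ in either of the other two, $\Delta_R\tilde f=g_R(z')\le0$ by \eqref{eq:local}. Cutting an arbitrary rectangle along the two lines shows that $\tilde f$ is submodular. By the classic Monge condition,
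\[
\int f\dd\pi\ge\int\tilde f\dd\pi\ge\int\tilde f\dd\com=\int f\dd\com.\qedhere
\]
\end{proof}

\end{document}
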